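# The Cost of Making a Learning Machine Ideal

Claude

*Autonomous unpublished manuscript*

> A learner is maximally efficient for a collection of languages if no rival converges at least as early on every presentation and earlier on one. We ask which oracles allow a given machine to be replaced by a maximally efficient learner that keeps pace with it. For each identifiable indexed family, either ∅″ suffices for every machine, or some machine requires Kleene's 𝒪, which always suffices. The structure of the family and the permitted delay determine which case holds. For a certain pair of regular languages, 𝒪 is required even when arbitrary recursive delay is permitted. When no limit is placed on delay, an oracle yields a maximally efficient learner for the whole scope of every machine if and only if it enumerates 𝒪.

## SECTION 1: INTRODUCTION

Osherson, Stob, and Weinstein (1982) examined several senses in which a learning machine might be ideal. One is *maximal efficiency*: no competitor needs fewer data on some presentation without needing more on another. Their Propositions 3 and 7 exhibit an identifiable collection for which no machine is ideal in this sense. The obstacle in that example is the halting problem. With an oracle for it, a learner can conjecture the first language of the collection that fits the data, and this is maximally efficient.

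How large can such obstacles be? The question takes two forms. We may ask for any maximally efficient learner at all. Or we may start from a given machine and ask for a maximally efficient learner that gives up little or none of its speed. The second form is the relevant one if, as those authors mention, ideal learners are imagined to be products of evolution.

We obtain sharp bounds for both forms. For the second, there is a machine that identifies two regular languages and has the following property: every maximally efficient learner whose convergence lengths are recursively bounded in terms of the machine's computes the Π¹₁-complete set 𝒪. For the languages that omit exactly one number, there is a machine with an abrupt threshold. A maximally efficient learner that stays within one datum of it must compute 𝒪, yet an ordinary maximally efficient machine stays within two. Both examples are instances of a classification of all identifiable indexed families. For the first form, we consider collections consisting of everything that some machine identifies. Here the exact worst-case cost is an enumeration of 𝒪.

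The comparison of learners by convergence length goes back to Gold (1967). Osherson, Stob, and Weinstein (1986) show that undominated learners exist when computability is not required. The closest later study is that of Case and Moelius (2008, 2011), who show that the characterizations of optimality known for function learning fail for languages. Charikar and Pabbaraju (2025) study a different Pareto ordering, for language generation. To our knowledge, no lower bound beyond the arithmetical hierarchy has been given for maximal efficiency, and the effect of delay on its cost has not been examined. Borrowed ideas are credited where they are used.

Section 2 fixes definitions for learning from text, and Section 3 proves the bounds. Sections 4 and 5 do the same for informants. Section 6 tabulates the results.

## SECTION 2: TEXT-IDENTIFICATION

### 2.1 Languages and Learners

N is the set of natural numbers, φ_i is the i-th partial recursive function, and W_i is its domain. We call i an *index for* W_i. Tuples are coded by recursive bijections ⟨·⟩ whose values are at least as large as each argument.

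Until Section 4, a *language* is a nonempty recursively enumerable (r.e.) set. A *text for* L is an infinite sequence with range L. For a collection 𝓛 of languages, an *𝓛-text* is a text for a member of 𝓛.

The letters σ, τ, ρ denote nonempty finite sequences. We write |σ| for length, rng(σ) for range, max(σ) for the largest entry, and ⌢ for concatenation. The first n entries of t form t[n]. A sequence is *over* L if its range is included in L. SEQ(𝓛) is the set of nonempty initial segments of 𝓛-texts.

A *learner* is a partial function from finite sequences to N. It is an *X-machine* if it is partial recursive in the oracle X, and a *machine* if it is partial recursive. A learner F *identifies* 𝓛 if, on every 𝓛-text t, all the values F(t[n]) are defined and they eventually equal one index for rng(t). The *convergence length* c(F,t) is the least n ≥ 1 from which F is constant on t. A collection is *identifiable* if some machine identifies it. The *scope* of a machine is the collection of all languages that it identifies.

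We use the lemma of Blum and Blum (1975), which holds for arbitrary learners. If F identifies L, then there is a σ over L such that F(σ) is an index for L and F(τ) = F(σ) for all extensions τ of σ over L. Such a σ is a *locking sequence*. If F identifies 𝓛 and L ∈ 𝓛, its range D is a *tell-tale* in the sense of Angluin (1980): the only L′ ∈ 𝓛 with D ⊆ L′ ⊆ L is L itself.

### 2.2 Efficiency and Lag

A learner F that identifies 𝓛 is *maximally efficient for* 𝓛 if no learner G that identifies 𝓛 has c(G,t) ≤ c(F,t) on all 𝓛-texts, with strict inequality on one. By Lemma 1 below, an X-machine need only be compared with other X-machines. For machines, the definition therefore agrees with that of Osherson et al. (1982).

Let F and M both identify 𝓛.

- F has *lag d* behind M if c(F,t) ≤ c(M,t) + d on all 𝓛-texts.
- F has *recursive lag* behind M if there is a total recursive r with c(F,t) ≤ r(c(M,t)) on all 𝓛-texts.

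An oracle X *perfects* M on 𝓛 with a given lag if some X-machine that is maximally efficient for 𝓛 has that lag behind M.

### 2.3 Oracles

K is the halting set. The second jump ∅″ decides Σ⁰₂ questions, including equality and finiteness of r.e. sets.

Fix a uniformly recursive sequence of trees T_n of finite sequences of numbers, each containing the empty sequence, such that

𝒪 = {n : T_n has no infinite path}

is many-one complete among the Π¹₁ sets. This set is many-one equivalent to Kleene's set of ordinal notations, whose name we give it. It is not r.e. in any hyperarithmetical set. For these facts see Rogers (1967, Ch. 16).

### 2.4 Three Types of Indexed Family

An *indexed family* is a collection {L_j : j ∈ N} for which the relation x ∈ L_j is decidable. A member is *isolated* if it has a finite subset that is included in no other member. A family is of:

- *type I* if every infinite member is isolated;
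- *type II* if some infinite member is not isolated, but no infinite member is properly included in another member;
- *type III* if some infinite member is properly included in another member.

Each family has exactly one type. Examples are, respectively, the finite languages, the languages N − {j}, and the pair {N − {0}, N}.

## SECTION 3: THE COST OF IDEAL TEXT-IDENTIFICATION

We first describe the maximally efficient learners. We then prove the lower and upper bounds for restricted lag, and finally remove the restriction.

### 3.1 Live Sequences

Let F identify 𝓛. Call σ *live for* F if some 𝓛-text t extends σ and has c(F,t) ≤ |σ|. Such a t is a *witness*. If σ is live, then F(σ) is an index for a member of 𝓛 that includes rng(σ).

The next lemma adapts Schulte's (1999) characterization of data-minimal methods to conjectures that have many indices. It is also related to the conditions studied by Case and Moelius (2008). We claim no novelty for it.

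**Lemma 1.** Let F identify 𝓛. Then F is maximally efficient for 𝓛 if and only if:

(a) every member of SEQ(𝓛) is live for F; and

(b) whenever σ⌢x ∈ SEQ(𝓛) and F(σ) ≠ F(σ⌢x), these are indices for different sets.

If an X-machine violates (a) or (b), then another X-machine shows that it is not maximally efficient.

*Proof.* Suppose (a) fails. All sufficiently long initial segments of an 𝓛-text are live, so there is a ρ that is not live although ρ⌢x is. Let G agree with F, except that G(ρ) = F(ρ⌢x). On every 𝓛-text through ρ, F converges later than |ρ|. Hence G identifies 𝓛 and is never slower than F. It is faster on a witness for ρ⌢x.

Suppose (a) holds and (b) fails, with F(σ) = i and F(σ⌢x) = j. Obtain G by replacing every output i of F by j. Then G identifies 𝓛, is never slower, and is faster on a witness for σ⌢x. In both cases G is an X-machine if F is.

Conversely, assume (a) and (b), and let G identify 𝓛 and never be slower than F. A witness for σ shows that F(σ) and G(σ) are indices for the same language. So on any 𝓛-text t, all of F's conjectures from c(G,t) onward are correct. By (b) they are equal. Thus c(F,t) ≤ c(G,t). □

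### 3.2 Coding Trees into Texts

The lower bounds rest on one idea. A machine conjectures a language B while the text describes a path through a tree, and adopts a rival conjecture for a while when the text leaves the tree. Consider what a maximally efficient learner that keeps pace must say at the root. If the tree has an infinite path, it must say B. Otherwise it cannot say B, since that conjecture would not be live.

Let B be an infinite recursive language with members b_0 < b_1 < ⋯. For a = ⟨n,e,q,s⟩, define the *stem*

σ_a = b_a, b_0, b_1, …, b_q,

which has length q + 2. For functions f and z, consider the infinite sequence

(1) σ_a, b_⟨f(0),z(0)⟩, b_0, b_⟨f(1),z(1)⟩, b_1, b_⟨f(2),z(2)⟩, b_2, …

Let S consist of the nonempty initial segments ρ of sequences of form (1) that satisfy two conditions:

(S1) The values of f displayed in ρ form a node of T_n.

(S2) For each k with q + 2 ≤ k ≤ |ρ|, the computation φ_e(k+1) halts, and both its running time and its value are at most max(ρ[k]).

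The set S is recursive and closed under nonempty initial segments. A finite or infinite sequence t *leaves S at k* if k is least with t[k] ∉ S. If there is no such k, it *stays in* S. Two facts will be used.

(F1) An infinite sequence that begins with σ_a and stays in S is a text for B, and its existence implies n ∉ 𝒪.

(F2) Let φ_e be total. From n and q we can compute an s such that σ_a ∈ S. If n ∉ 𝒪, this stem begins an infinite sequence that stays in S.

Fact (F1) is immediate. For (F2), let s bound the running time and value of φ_e(q+3), and note that b_a ≥ a ≥ s. Given a path f through T_n, let z(i) bound the running times and values of φ_e(q+4+2i) and φ_e(q+5+2i). Then (1) stays in S.

**Lemma 2.** Let F be an X-machine that is maximally efficient for a collection 𝓛′ containing B, and let φ_e be total. Suppose that:

(i) c(F,t) is bounded on the texts t that stay in S; and

(ii) for all sufficiently large q, if a text t for B begins with a stem σ_⟨n,e,q,s⟩ ∈ S and leaves S, then there is a w > q + 2 such that F(t[w]) is not an index for B.

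Then X computes 𝒪.

*Proof.* Let D be a tell-tale for B in 𝓛′. Fix q so large that (ii) applies, q + 2 exceeds the bound in (i), and D ⊆ {b_0, …, b_q}. Let σ(n) be the stem supplied by (F2). Since σ(n) is over B, the function n ↦ F(σ(n)) is total and X-recursive.

If n ∉ 𝒪, then (F2) and (i) show that F(σ(n)) is an index for B.

Let n ∈ 𝒪. By Lemma 1, σ(n) has a witness t, which is a text for L = W_{F(σ(n))} ∈ 𝓛′. By (F1), t leaves S. If L were B, then (ii) would contradict the constancy of F on t from σ(n) onward. Hence L ≠ B. Since D ⊆ L, it follows that L ⊈ B. We have proved

(2) n ∈ 𝒪 if and only if W_{F(σ(n))} − B ≠ ∅.

The set {i : W_i − B ≠ ∅} is r.e., so 𝒪 is r.e. in X. The complement of K is many-one reducible to 𝒪, so it too is r.e. in X. Hence X computes K. Now X can decide the right side of (2). □

### 3.3 Lower Bounds

In both of the following propositions the new learner is allowed to be maximally efficient for a larger collection than the one given. Its lag is measured only on the given collection.

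**Proposition 1.** Let 𝓛 be an identifiable collection that contains an infinite recursive language B and a proper superset A of B. There is a machine M that identifies 𝓛 and has the following property. If an X-machine is maximally efficient for some 𝓛′ ⊇ 𝓛 and has recursive lag behind M on 𝓛, then X computes 𝒪.

*Proof.* Let M_0 be a machine that identifies 𝓛. Fix indices α and β for A and B, and a recursive text u for A.

For ρ ∈ S, put M(ρ) = β. Otherwise let ρ leave S at k, and let w be the larger of k and max(ρ[k]). Put M(ρ) = α if the entries of ρ in places up to w belong to B, and the later entries, if any, form an initial segment of u. In all remaining cases put M(ρ) = M_0(ρ).

An 𝓛-text that stays in S is a text for B, and M converges on it to β. Consider one that leaves S. If the condition for α holds forever, the text is for A and M converges to α. If the condition once fails, it fails thereafter, and M follows M_0. So M identifies 𝓛.

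Let F be an X-machine as in the statement, with lag bounded by r = φ_e. We verify the hypotheses of Lemma 2. If t stays in S, then c(M,t) = 1, so c(F,t) ≤ r(1). This is (i).

For (ii), let a text t for B begin with σ_⟨n,e,q,s⟩ ∈ S and leave S at k > q + 2. Define w as above. Condition (S2) for t[k−1] gives

r(k) ≤ max(t[k−1]) ≤ w.

The sequence t′ = t[w]⌢u is a text for A. On it, M outputs β at length k − 1 and α from length k onward. Thus c(M,t′) = k, and c(F,t′) ≤ r(k) ≤ w. So F(t[w]) is an index for A. □

For example, take B = N − {0}, A = N, and 𝓛 = {A, B}. Let M_0 conjecture B until 0 appears, and A afterward. By Lemma 1, M_0 is itself maximally efficient. The resulting M changes its conjecture at most three times. Yet for every hyperarithmetical learner F that is maximally efficient for 𝓛, and every total recursive r, some 𝓛-text has c(F,t) > r(c(M,t)).

When B has no proper superset in the collection, a single datum from B can refute any rival conjecture. The next proof shows that a rival can still be made to last through two consecutive lengths.

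**Proposition 2.** Let 𝓛 be an identifiable indexed family with an infinite member B that is not isolated. There is a machine M that identifies 𝓛 and has the following property. If an X-machine is maximally efficient for some 𝓛′ ⊇ 𝓛 and has lag 1 behind M on 𝓛, then X computes 𝒪.

*Proof.* Let M_0 be a machine that identifies 𝓛, let β be an index for B, and let D_0 be a tell-tale for B in 𝓛. For each finite E ⊆ B, an effective search finds a member A_E ≠ B of 𝓛 that includes E. We thereby obtain an index α_E and a recursive text u_E for A_E.

For ρ ∈ S, put M(ρ) = β. Otherwise let ρ leave S at k, and let y be the least member of B − rng(ρ[k]). If D_0 ⊈ rng(ρ[k]), output M_0(ρ). If D_0 ⊆ rng(ρ[k]), proceed as follows.

(a) If ρ is over B − {y}, output α_E, where E = rng(ρ) ∪ {y}.

(b) If y first occurs in ρ at place w, the set E = rng(ρ[w]) is included in B, and the entries after place w, if any, form an initial segment of u_E, output α_E.

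(c) Otherwise output M_0(ρ).

Clause (a) cannot apply forever on an 𝓛-text, since D_0 is a tell-tale. After it ceases to apply, either (b) applies forever, in which case the text is for A_E, or (c) applies from some point onward. Texts that stay in S are for B. Hence M identifies 𝓛.

Let F be as in the statement, and let φ_e be any total function. On texts that stay in S we have c(F,t) ≤ 2, which is (i) of Lemma 2.

For (ii), take q with D_0 ⊆ {b_0, …, b_q}. Let a text t for B begin with σ_⟨n,e,q,s⟩ ∈ S and leave S at k. The corresponding y first occurs at some place w > k. Put E = rng(t[w]) and t′ = t[w]⌢u_E, a text for A_E. On t′, the machine M outputs α_E at length w − 1 by (a), and at all greater lengths by (b). So c(M,t′) ≤ w − 1 and c(F,t′) ≤ w. Thus F(t[w]) is an index for A_E, which differs from B. □

### 3.4 Upper Bounds

A conjecture can be made live by choosing a text on which to keep it. The following lemma organizes such choices and bounds the delay that they cause.

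**Lemma 3.** Let X compute ∅″, let SEQ(𝓛) be r.e. in X, and let G be an X-machine that identifies 𝓛. Suppose an X-effective procedure halts on every σ ∈ SEQ(𝓛), and either declines or returns an X-program for a text p_σ, the *plan* of σ. Assume:

(P1) each plan p_σ extends σ and is a text for W_{G(σ)}, which belongs to 𝓛;

(P2) every sequence that is live for G has a plan.

Then some X-machine F is maximally efficient for 𝓛 and satisfies the following bound. Let t be a text for L ∈ 𝓛, and let m ≥ n = c(G,t). If every plan p_{t[k]} with k < n that is not a text for L differs from t within the first m places, then c(F,t) ≤ m.

If the procedure never declines and G uses only one index for each language, the first two assumptions on X may be dropped.

*Proof.* We define, by recursion on length, the plan *carried* by σ ∈ SEQ(𝓛). If the immediate predecessor of σ carries a plan that extends σ, then σ carries that plan. Otherwise σ carries p_σ if it exists, and nothing if it does not. If σ carries a plan, let F(σ) be the least index for the range of that plan. By (P1), X can compute this index.

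The values assigned so far have the following property.

(∗) If F(σ) has been assigned, it is an index for a member of 𝓛, and some text for that member extends σ and has this value assigned to all its initial segments from σ onward.

To assign the remaining values, enumerate SEQ(𝓛) with oracle X. On reaching a σ without a value, search SEQ(𝓛) for an extension τ that carries a plan. One exists by (P2). Let τ′ be the shortest sequence between σ and τ, inclusive, that already has a value. Give that value to σ and to all sequences between σ and τ′. Each such step assigns finitely many values and preserves (∗). We obtain an X-machine F defined on all of SEQ(𝓛).

Let t, L, n, m be as in the bound, and let m′ ≥ m. The sequence t[m′] is live for G, so it carries some plan p_{t[k]}, which extends t[m′]. If k ≥ n, this plan is a text for L by (P1). If k < n, it is a text for L by the assumption on m. So F(t[m′]) is the least index for L, and c(F,t) ≤ m.

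A suitable m exists for every 𝓛-text t, since the assumption concerns finitely many plans, each different from t. Thus F identifies 𝓛. Condition (a) of Lemma 1 follows from (∗). Condition (b) holds because F uses one index for each language.

For the last assertion, use G's own indices in place of least indices. Every member of SEQ(𝓛) then carries a plan, so no enumeration is needed. □

Call p_σ *steady* if G is constant on it from σ onward. Steady plans cause no delay. Indeed, if k < n = c(G,t) and a steady plan p_{t[k]} extends t[n], then G(t[k]) = G(t[n]), so the plan is a text for rng(t).

A steady plan for a live σ can be computed from a test for liveness. Enumerate L = W_{G(σ)} as y_0, y_1, …, with repetitions allowed. Begin with σ. At step s, search for a live proper extension over L of the current sequence that contains y_s and along which G has remained constant. A witness for the current sequence shows that the search succeeds. The test is needed only for sequences over L on which G outputs G(σ).

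**Proposition 3.** Let a machine M identify 𝓛, and suppose that {i : W_i ∈ 𝓛} is Π¹₁. Then 𝒪 perfects M on 𝓛 with lag 0. In particular, this holds when 𝓛 is an indexed family or the scope of M.

*Proof.* SEQ(𝓛) is r.e. in 𝒪. A sequence σ ∈ SEQ(𝓛) is live if and only if W_{M(σ)} ∈ 𝓛 and some text for W_{M(σ)} extends σ and keeps M constant from σ onward. The first condition is Π¹₁ and the second is Σ¹₁, so 𝒪 decides both. Give steady plans to the live sequences, decline the others, and apply Lemma 3.

The index set of an indexed family is arithmetical. That of a scope is Π¹₁, since identification is an arithmetical condition required of all texts. □

So Propositions 1 and 2 cannot be strengthened, for indexed families, to any oracle beyond 𝒪. We next show that they cover every case in which 𝒪 is needed.

**Proposition 4.** Let a machine M identify an indexed family 𝓛.

(a) If 𝓛 is of type I, then ∅″ perfects M on 𝓛 with lag 0.

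(b) If 𝓛 is of type II, then ∅″ perfects M on 𝓛 with lag 2.

*Proof.* We first show that ∅″ decides whether W_i ∈ 𝓛, and if so finds a j with L_j = W_i. Since M is defined on all sequences over L_j, the statement that M is constant on all extensions of σ over L_j is Π⁰₁. Thus K finds a locking sequence for L_j, and with it a tell-tale D_j. The relation D_j ⊆ W_i ⊆ L_j is then K-decidable. Using ∅″, ask whether some j satisfies it, and if so, test the least such j for W_i = L_j. If W_i ∈ 𝓛, then some j satisfies the relation and every such j passes the test.

We now define plans for Lemma 3, with G = M and X = ∅″. Given σ ∈ SEQ(𝓛), decline unless L = W_{M(σ)} belongs to 𝓛 and σ is over L. Determine whether L is finite, and if so list its members.

*L finite.* Let ρ be over L with M(ρ) = M(σ). By König's lemma, ρ is live if and only if it has an extension τ with rng(τ) = L such that, for every k, M is constant from ρ through some extension of τ by k members of L. This condition is Σ⁰₂. So we can give σ a steady plan if it is live, and decline otherwise. These plans cause no delay.

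*L infinite, type I.* Ask whether σ has an extension τ over L such that M is constant from σ through τ, and rng(τ) is included in no other member of 𝓛. The question is Σ⁰₂. If σ is live, the answer is yes, because L is isolated. When the answer is yes, find such a τ, and let p_σ be τ followed by an enumeration of L. Otherwise decline.

Let t be a text for a member L′ ≠ L, with σ = t[k] and k < n = c(M,t). Suppose that p_σ extends t[n]. If n ≤ |τ|, then M(t[n]) is an index for L. If n > |τ|, then rng(τ) ⊆ L′. Both are impossible. So Lemma 3 applies with m = n, which proves (a).

*L infinite, type II.* Build p_σ by extending σ one entry at a time. At an even-numbered place, put the least member of L not yet used. At an odd-numbered place, with ρ the sequence built so far, put the least member of L − W_{M(ρ)}, or the least member of L if this difference is empty. The result is a ∅″-recursive text for L.

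Let t, L′, k, n be as before, and suppose that p_σ extends t[n+2]. Let l be the odd one of n + 1 and n + 2. Then M(t[l−1]) is an index for L′. Since the family is of type II, L − L′ is nonempty. Hence the l-th entry of p_σ lies outside L′ and cannot be an entry of t, a contradiction. So Lemma 3 applies with m = n + 2, which proves (b). □

For one familiar family, the second datum of lag can replace the oracle altogether.

**Proposition 5.** Let 𝓒 = {N − {j} : j ∈ N}. There is a machine M that identifies 𝓒 such that:

(a) X perfects M on 𝓒 with lag 1 if and only if X computes 𝒪;

(b) some machine is maximally efficient for 𝓒 and has lag 2 behind M.

*Proof.* Choose a recursive h with W_{h(j)} = N − {j}. Let M_0(ρ) = h(j), where j is the least number absent from ρ. Construct M as in Proposition 2, with B = N − {0}, taking β and every α_E from the range of h. Part (a) follows from Propositions 2 and 3.

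Every output of M has the form h(j), with j absent from the data, and j can be recovered from h(j). So the type II plans of Proposition 4 exist for every sequence and are computable without an oracle. The last assertion of Lemma 3 gives (b). □

Nevertheless, the oracle in Proposition 4 cannot be weakened in general.

**Proposition 6.** For each of the types I and II, there are an indexed family of that type and a machine M that identifies it, such that every oracle that perfects M with lag 2 computes ∅″.

*Proof.* For type I take B = {0,1,2} and A = {0,1,2,3}, with indices β and α, and a recursive text u for A. Let S′ consist of the nonempty initial segments of those sequences 0^{n+3} 1^{m+1} 2^l for which the enumerations of W_n through stages m and m + l agree. Exponents here denote repetition.

Let M output β on S′. If ρ leaves S′ at k, output α provided that the entries in places up to k + 2 belong to B and the later entries form an initial segment of u. Otherwise output α or β according as 3 has or has not appeared. As in Proposition 1, M identifies {A, B}.

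Let F be a maximally efficient X-machine with lag 2, and put σ(n) = 0^{n+3} 1. If W_n is finite, then σ(n) begins a text for B that stays in S′. On that text F converges by length 3, so F(σ(n)) is an index for B.

If W_n is infinite, every text t for B that extends σ(n) leaves S′ at some k > |σ(n)|. On t[k+2]⌢u the machine M converges at length k, so F(t[k+2]) is an index for A. Thus no text for B is a witness for σ(n). By Lemma 1, F(σ(n)) is an index for A.

Hence W_n is infinite if and only if 3 ∈ W_{F(σ(n))}. The set {n : W_n is infinite} is Π⁰₂-complete. As at the end of Lemma 2, X first computes K and then this set.

For type II, add the languages {x ≥ 4 : x ≠ j} for j ≥ 4. When the first datum is at least 4, let M conjecture the one with least j that fits the data. The argument is unaffected. □

### 3.5 Unrestricted Lag

We now ask only that some maximally efficient learner exist. No oracle serves for all identifiable collections, since an arbitrary set can be coded by a selection of finite languages. It is natural, then, to consider the collections that machines themselves determine, namely their scopes.

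The link between scopes and Π¹₁ sets comes from the treatment of exact identification by Osherson et al. (1986). We construct the instance needed here directly.

**Proposition 7.** The following are equivalent for an oracle X.

(a) For every machine M, some X-machine is maximally efficient for the scope of M.

(b) 𝒪 is r.e. in X.

Moreover, (b) already follows from the instance of (a) for one fixed machine, whose scope consists of languages with two or three members.

*Proof.* Assume (b). Every Π¹₁ set is then r.e. in X, so X computes ∅″. Let 𝓛 be the scope of M. The set J = {i : W_i ∈ 𝓛} is r.e. in X, and so is SEQ(𝓛).

For σ ∈ SEQ(𝓛), put G(σ) = M(σ) if M(σ) enters J within |σ| steps and σ is over W_{M(σ)}. Otherwise let G(σ) be the first i enumerated into J such that σ is over W_i. On each 𝓛-text, G eventually agrees with M, so G identifies 𝓛. Give every σ the plan consisting of σ followed by an enumeration of W_{G(σ)}. Lemma 3 yields (a).

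For the converse, let

L_{m,k} = {⟨m,0⟩, ⟨m,1⟩, ⟨m,k+1⟩},

and let g(m,k) be a recursively chosen index for it. A machine M_0 identifies all these languages as follows. It reads m from the first datum. It outputs g(m,0) until a datum ⟨m,k+1⟩ with k > 0 appears, and g(m,k) afterward. Put

I = {(2n,0) : n ∈ 𝒪} ∪ {(2n,k) : k > 0} ∪ {(2n+1,0) : n ∈ K} ∪ {(2n+1,1) : n ∉ K}.

This set is Π¹₁. Choose a recursive π such that (m,k) ∈ I if and only if T_{π(m,k)} has no infinite path.

Divide a sequence ρ into maximal blocks of equal entries, and discard the last block. Let runs(ρ) list the lengths of the other blocks, each reduced by one. Suppose M_0(ρ) = g(m,k). Put M(ρ) = g(m,k+1) if ρ ends in two different entries and runs(ρ) ∈ T_{π(m,k)}. Otherwise put M(ρ) = g(m,k).

If (m,k) ∈ I, the first case occurs only finitely often on any text for L_{m,k}, since otherwise the block lengths would give an infinite path. If (m,k) ∉ I, take a path f and a text for L_{m,k} whose i-th block has length f(i) + 1. Such a text exists because the language has at least two members. On it M is wrong infinitely often. As M conjectures no other languages, its scope is 𝓛 = {L_{m,k} : (m,k) ∈ I}.

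Let an X-machine F be maximally efficient for 𝓛. By Lemma 1, each of its conjectures on SEQ(𝓛) is for a member of 𝓛 that fits the data. Hence n ∉ K if and only if the language conjectured on the single datum ⟨2n+1,0⟩ contains ⟨2n+1,2⟩. So X computes K. This step is the argument of Osherson et al. (1982).

Now present F with a text for L_{2n,0} that begins with ⟨2n,0⟩, chosen recursively in n. Whether or not n ∈ 𝒪, all its initial segments are in SEQ(𝓛). Each conjecture is therefore for some L_{2n,k} ∈ 𝓛, and K decides whether k = 0. A conjecture with k = 0 eventually appears if and only if n ∈ 𝒪. Hence 𝒪 is r.e. in X. □

In particular, the scope of this machine has no hyperarithmetical maximally efficient learner.

Condition (b) is strictly weaker than computing 𝒪. Selman (1971) proved that if U is r.e. in every oracle in which V is r.e., then U is enumeration reducible to V. Every set enumeration reducible to 𝒪 is Π¹₁, and the complement of 𝒪 is not. So some oracle enumerates 𝒪 without computing it.

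## SECTION 4: INFORMANT-IDENTIFICATION

### 4.1 Informants and Tests

Languages are now recursive sets, possibly empty. Put

Γ(L) = {⟨x,1⟩ : x ∈ L} ∪ {⟨x,0⟩ : x ∉ L}.

An *informant* for L is a text for Γ(L), so its data may come in any order and may be repeated. A *test* for L is a program for its characteristic function. As in Osherson et al. (1982), a learner *informant-identifies* L if, on every informant for L, it outputs a test at every step and converges to a test for L. Efficiency, lag, perfection, and scope are defined as before, with informants in place of texts.

### 4.2 Transfer from Texts

Let H_i = {⟨x,y⟩ : φ_i(x) = y}. Then i is a test for L exactly when H_i = Γ(L).

Lemmas 1–3 and Propositions 2–4 use only two properties of the numbering of conjectures. It is uniformly r.e., and indices for the members of the given indexed family can be found effectively. The numbering H has both properties for the family of sets Γ(L).

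The demand that every output be a test is also respected. On SEQ(𝓛), each learner built in those proofs outputs either an index for a member of the collection, or a value that a given learner takes on SEQ(𝓛). Those results therefore apply to informants, with Γ(L) for L and H_i for W_i.

## SECTION 5: THE COST OF IDEAL INFORMANT-IDENTIFICATION

### 5.1 Restricted Lag

Every indexed family is informant-identifiable (Gold, 1967). The threshold between lag 1 and lag 2 turns out to be present in all of them except those whose members are all isolated.

**Proposition 8.** Let 𝓛 be an indexed family, and consider the machines that informant-identify it.

(a) Each is perfected by 𝒪 with lag 0, and by ∅″ with lag 2.

(b) If every member of 𝓛 is distinguished from all the others by one finite set of positive and negative data, then each is perfected by ∅″ with lag 0.

(c) Otherwise, one of them is perfected with lag 1 only by oracles that compute 𝒪.

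*Proof.* The sets Γ(L) are infinite, and none properly includes another. Their family is of type I under the hypothesis of (b), and of type II otherwise. Apply Propositions 2–4 as explained in Section 4.2. □

Case (c) includes the finite languages, the regular languages, and the context-free languages.

### 5.2 Unrestricted Lag

**Proposition 9.** Proposition 7 holds for informant-identification.

*Proof.* The implication from (b) to (a) transfers as in Section 4.2.

For the converse, use the same languages L_{m,k} and the same set I, with g(m,k) now a test. Let M_0 attend only to positive data, and output g(0,1) until the first such datum appears. Define M from M_0 as before, using blocks of equal entries of the informant. The same argument shows that its scope is 𝓛 = {L_{m,k} : (m,k) ∈ I}.

Let F be a maximally efficient X-machine for 𝓛. Its responses to the single positive data ⟨2n+1,0⟩ decide K. Next take an informant for L_{2n,0}, recursive uniformly in n, that begins with the positive datum ⟨2n,0⟩. Each initial segment fits L_{2n,k} for all large k. So F always responds with a test for some L_{2n,k} ∈ 𝓛, and a test with k = 0 appears if and only if n ∈ 𝒪. Since K decides whether k = 0, the set 𝒪 is r.e. in X. □

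## SECTION 6: CONCLUSION

Table I collects the results for identifiable indexed families. The entry "exactly 𝒪" means that, for every family of the kind indicated, an oracle perfects all machines that identify the family if and only if it computes 𝒪.

**TABLE I**
**Oracles That Perfect Every Machine for an Indexed Family**

| Presentation | Family | Lag 0 or 1 | Lag d ≥ 2, or recursive lag |
|---|---|---|---|
| Text | Type I | ∅″ suffices | ∅″ suffices |
| Text | Type II | Exactly 𝒪 | ∅″ suffices |
| Text | Type III | Exactly 𝒪 | Exactly 𝒪 |
| Informant | All members isolated | ∅″ suffices | ∅″ suffices |
| Informant | Some member not isolated | Exactly 𝒪 | ∅″ suffices |

When lag is unrestricted and the collection is the scope of a machine, the worst-case cost in both paradigms is an enumeration of 𝒪. For such collections, the nonexistence results of Osherson et al. (1982) thus extend to every oracle that fails to enumerate 𝒪, and to no other.

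The results also show that the existence of an ideal machine gives no assurance that a particular machine can be improved into one. The pair {N − {0}, N} has a very simple maximally efficient machine. It also has a machine with which no hyperarithmetical maximally efficient learner keeps pace, even within a recursive bound.

## REFERENCES

Angluin, D. Inductive inference of formal languages from positive data. *Information and Control*, 1980, *45*, 117–135.

Blum, L., & Blum, M. Toward a mathematical theory of inductive inference. *Information and Control*, 1975, *28*, 125–155.

Case, J., & Moelius, S. E. Optimal language learning. In *Algorithmic Learning Theory (ALT 2008)*. Berlin: Springer, 2008, 419–433.

Case, J., & Moelius, S. E. Optimal language learning from positive data. *Information and Computation*, 2011, *209*.

Charikar, M., & Pabbaraju, C. *Pareto-optimal non-uniform language generation.* arXiv:2510.02795, 2025.

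Gold, E. M. Language identification in the limit. *Information and Control*, 1967, *10*, 447–474.

Osherson, D. N., Stob, M., & Weinstein, S. Ideal learning machines. *Cognitive Science*, 1982, *6*, 277–290.

Osherson, D. N., Stob, M., & Weinstein, S. *Systems that learn.* Cambridge, MA: MIT Press, 1986.

Rogers, H. *Theory of recursive functions and effective computability.* New York: McGraw-Hill, 1967.

Schulte, O. Means-ends epistemology. *British Journal for the Philosophy of Science*, 1999, *50*, 1–31.

Selman, A. L. Arithmetical reducibilities I. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 1971, *17*, 335–350.
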